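# The Price of Not Knowing the Norm in Compressed Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the compression of $N$ features into a few random ones, before any data are seen. The error of Compressed Least-Squares Regression is controlled by a norm of the features times the dual norm of the parameter, and this norm has to be chosen before compressing. We determine the cost of obtaining the bound for the best norm in hindsight. Consider polynomially rescaled $\ell_q$ norms with $\nu$ unknown parameters, among the rescaling exponents and $q$. One oblivious map with $O(M(\log N)^{\nu/2})$ features matches, up to constants, the $M$-feature guarantee of all these norms, whereas a grid uses $M(\log N)^\nu$ features. For large $M$ and $N\ge M^2$, and unless $q$ is fixed at $1$ or $\infty$, this is optimal in the worst case over features and input laws, even among methods that know the input law. The square root is a general phenomenon: the upper bound holds for every log-convex Lipschitz scale of norms that can each be compressed through a Hilbert space, at a log-convex rate.

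## 1 Problem setting

We observe $(x_k,y_k)_{k\le K}$, where the $x_k$ are drawn independently from a law $P$ and $y_k=f^*(x_k)+\eta_k$. The noise is independent and centered, with variance at most $\sigma^2$. We are given a feature map $\varphi:\mathcal X\to\mathbb R^N$ with $\mathbb E\|\varphi(X)\|_2^2<\infty$, and we write $f_\alpha=\alpha\cdot\varphi$.

Maillard and Munos [10] introduced Compressed Least-Squares Regression (CLSR), which performs least squares on $M$ random linear combinations of the features. Up to a logarithm and a lower-order term, they bound the additional approximation error by
$$\frac1M\|\alpha\|_2^2\,\mathbb E\|\varphi(X)\|_2^2 .\tag{1}$$
In their examples this product is made small by multiplying the $n$-th feature by about $n^{-s}$, where $s$ is computed from the smoothness of $f^*$. The choice matters. For $(\alpha,\varphi)=(e_1,e_1+Ne_N)$ the rescaled product is $1+N^{2-2s}$, and for $(e_N,e_1+e_N)$ it is $1+N^{2s}$. Every fixed $s$ thus loses a factor $N/2$ on one of these two problems.

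We ask how far (1) can be improved by replacing the product with its minimum over a family of norms.

**Notations:** *Products and quotients of vectors are coordinatewise. Features are indexed by $n\in\{1,\dots,N_1\}^d$, so that $N=N_1^d\ge2$, as for a tensor basis. The case $d=1$ is that of [10]. For $\theta=(u,s_1,\dots,s_d)\in[0,1]^{d+1}$, let $q=1/u$, $p=1/(1-u)$, $r=\max(p,q)$ and $c_n=\prod_in_i^{-s_i}$. The **factor** of $\alpha$ at $\theta$ is*
$$\Gamma_\theta(\alpha)\overset{\rm def}=\|\alpha/c\|_p\sqrt{\mathbb E\|c\,\varphi(X)\|_q^2}.$$
*In the parameter set $\Theta$, each of the $d+1$ coordinates is either fixed or free in $[0,1]$. We write $\nu$ for the number of free coordinates, and $\kappa=(\log_2N)^{\nu/2}$. Constants $C$ are absolute, and $C_d,c_d>0$ depend only on $d$. They may change from line to line and are not optimized.*

For a known $\theta$, $M$ features give an error $O(M^{-2/r}\Gamma_\theta(\alpha)^2)$, which is (1) for the rescaled features when $q=2$. For an unknown $\theta$, two approaches suggest themselves:

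- **A grid.** The norms change by a constant factor when $\theta$ moves by $1/\log N$. One compression per grid point uses $O(M\kappa^2)$ features.
- **Looking at the inputs.** One may adapt the subspace to $P$, as in principal component regression. The examples can then no longer be compressed one at a time by a map drawn in advance.

**Our contribution:** We show that $O(M\kappa)$ oblivious features give the guarantee for every $\theta\in\Theta$. In the worst case, looking at the inputs cannot reduce this number (Theorem 2). The lower bound assumes that $M$ is large, that $q$ is not fixed at $1$ or $\infty$, and that $N\ge M^2$. The last condition corresponds to the regime $M\approx\sqrt K$, $N>K$ of [10]. When $q=2$ is fixed, our map is a random matrix. Otherwise it is in general nonlinear in $\varphi(x)$.

The main step is Theorem 1, which applies to abstract scales of norms and uses no coordinates. It also gives the exact order of the price for Schatten norms. For $q=2$ and a fixed design, we further show that the worst-case price in excess risk is $\sqrt\kappa$ among estimators that are linear in the responses (Corollary 1).

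**Related works:** The analysis of CLSR was developed in [11]. Kabán [8] removed the logarithm from the bound in expectation by a moment computation, which we use in (2). Spectral refinements appear in [13, 15]. These works analyze a projection built for one given Euclidean structure. The distinction between subspaces that may or may not depend on $P$ is studied in [9].

For one known norm, Andoni, Błasiok and Filtser [1] bound the communication needed to estimate the $\ell_p$–$\ell_q$ pairing. The approximation of such pairings by Hilbertian ones belongs to interpolation theory, for which see Pisier [12]. We use the one-norm statement only as an ingredient and do not claim it. Summaries serving many objectives at a logarithmic overhead are known in weighted sampling [3].

The square root originates in the classical approximation of a convex function by few affine pieces [4]. Štefankovič, Vempala and Vigoda [14] use this fact to shorten annealing schedules, where the gain requires adapting the schedule to the instance. Our difficulty is that the pieces depend on the input, while the regression coefficients may not. We handle it with dyadic rectangles of constant area, a device borrowed from time-frequency analysis [5].

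## 2 Compression for a scale of norms

A **scheme** of dimension $D$ is a random, jointly measurable map $\psi:\mathbb R^N\to\mathbb R^D$, independent of the data. Its compressed domain $\mathcal G$ is the span of the coordinates of $\psi\circ\varphi$. The scheme has **accuracy** $\varepsilon$ for a norm $\|\cdot\|$, with dual $\|\cdot\|^*$, if for every $\alpha$ there is a random $\beta\in\mathbb R^D$ such that
$$\mathbb E(\beta\cdot\psi(v)-\alpha\cdot v)^2\le(\varepsilon\|\alpha\|^*\|v\|)^2\qquad\text{for all }v.$$
By Fubini's theorem, $\mathbb E\inf_{g\in\mathcal G}\|g-f_\alpha\|_P^2\le(\varepsilon\|\alpha\|^*)^2\,\mathbb E\|\varphi(X)\|^2$ then holds for all $\varphi$ and $P$.

On a separable real Hilbert space $\mathcal H$, a Gaussian projection is $Ah=M^{-1/2}(\xi_i(h))_{i\le M}$, where the $\xi_i$ are independent centered Gaussian processes with covariance $\langle h,h'\rangle$. The Gaussian fourth-moment formula gives
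$$\mathbb E[Ah\cdot Ah']=\langle h,h'\rangle,\qquad \operatorname{Var}(Ah\cdot Ah')\le\tfrac2M\|h\|^2\|h'\|^2.\tag{2}$$

An **$(M,\varepsilon)$-lift** of a norm is a pair of maps $\Phi,w:\mathbb R^N\to\mathcal H$, with $\Phi$ Borel, such that
$$\|\Phi(v)\|\le\varepsilon\|v\|,\qquad\|w(\alpha)\|\le\sqrt M\|\alpha\|^*,\qquad|\langle w(\alpha),\Phi(v)\rangle-\alpha\cdot v|\le\varepsilon\|\alpha\|^*\|v\|.$$
By (2), the scheme $A\Phi$ then has dimension $M$ and accuracy $\sqrt3\,\varepsilon$. Gaussian CLSR corresponds to $\Phi(v)=v/\sqrt M$ and $w(\alpha)=\sqrt M\alpha$. The other exponents are covered by the following fact, proved in Appendix A for completeness.

**Proposition 1** *For $1\le q\le\infty$, the $\ell_q$ norm has an $(M,M^{-1/r})$-lift.*

### 2.1 Approximation error

**Theorem 1** *Let $(\|\cdot\|_\theta)_{\theta\in[0,1]}$ be norms on $\mathbb R^N$, let $\varepsilon_\theta>0$, and let $L\ge1$. Assume that each $\|\cdot\|_\theta$ has an $(M,\varepsilon_\theta)$-lift. Assume also that for every $v\ne0$, the function $\theta\mapsto\log\|v\|_\theta$ is convex, and $\theta\mapsto\log(\varepsilon_\theta\|v\|_\theta)$ is convex and $L$-Lipschitz. Then one scheme of dimension at most $25M\sqrt L$ has accuracy $C\varepsilon_\theta$ for $\|\cdot\|_\theta$, for every $\theta\in[0,1]$.*

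Each input selects intervals of parameters on which its log-norm is almost affine, and records the slope on each. The coefficients know $\theta$ but not the input, so they prepare for every interval containing $\theta$ and for every slope. All these cases are superposed in $O(\sqrt L)$ Gaussian projections. Convexity keeps the interference between them bounded.

**Proof:** Let $R$ be the least power of two with $R\ge\max(8,\sqrt L)$. We index the norms and their lifts $(\Phi_y,w_y)$ by $y=R\theta\in[0,R]$. Set $\psi(0)=0$. For $v\neq0$, define
$$g(y)=\log(\varepsilon_y\|v\|_y)+y^2/2,\qquad g_k(y)=g(y)-ky.$$
Let $g'$ be the right derivative of $g$ (the left derivative at $R$). It takes values in $[-R,2R]$, and $g'(y')-g'(y)\ge y'-y$ for $y'\ge y$.

*Step 1: tiles.* A **tile** of size $m\in\{1,2,4,\dots,R\}$ is a pair $T=(I,J)$. Here $I$ is a dyadic subinterval of $[0,R]$ of length $4/m$, and $J=\{jm,\dots,jm+m-1\}\subset[-R,2R]$ for some integer $j$. Intervals are half-open, except that those ending at $R$ are closed.

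For a dyadic interval $I$ with endpoints $z_0<z_1$, put $\operatorname{osc}(I)=g'(z_1)-g'(z_0)$. Call $I$ **flat** if $|I|\operatorname{osc}(I)\le16$. Since $|I|\le\operatorname{osc}(I)\le3R$, flat intervals have length at most $4$, and intervals of length $4/R$ are flat. Hence the maximal flat intervals partition $[0,R]$, and each has length $4/m$ for an allowed $m$.

Let $I$ be such an interval. Its parent $\hat I$, with endpoints $\hat z_0<\hat z_1$, is not flat. Therefore
$$\operatorname{osc}(I)\le4m,\qquad\operatorname{osc}(\hat I)>2m.$$
The interval $[g'(\hat z_0),g'(\hat z_1)]$ has a subinterval of length $2m$ containing $g'(z_0)$. This subinterval contains a set $J$ of the above form, so that
$$g'(\hat z_0)\le k\le g'(\hat z_1)\quad\text{and}\quad|k-g'(z_0)|\le2m\qquad(k\in J).\tag{3}$$
Take the lowest $J$ satisfying (3), and call $(I,J)$ **active** for $v$. This choice is Borel in $v$. On $I$ we have $|g'-k|\le6m$, hence
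$$|g_k(z)-g_k(z')|\le24\qquad(z,z'\in\bar I,\ k\in J).\tag{4}$$

*Step 2: interference.* We claim that for every $y\in[0,R]$ and every $m$,
$$\sum_{(I,J)\text{ active of size }m}\ \max_{k\in J,\ z\in\bar I}e^{2(g_k(z)-g_k(y))}\le C.\tag{5}$$
For an active tile of size $m$, let $j$ be the number of non-flat dyadic intervals of length $8/m$ lying entirely between $\hat I$ and $y$.

Suppose that $y\ge z_0$. By (3), $g'-k\ge-2m$ on $[z_0,\hat z_1]$, which has length at most $8/m$. Beyond $\hat z_1$ we have $g'-k\ge0$. Beyond the first of the $j$ intervals we have $g'-k>2m$, so each of the remaining ones contributes at least $16$ to the integral of $g'-k$. Thus
$$g_k(y)-g_k(z_0)=\int_{z_0}^y(g'-k)\ge16j-32.$$
If $y<z_0$, the same argument applied to $\int_y^{z_0}(k-g')$ gives the same bound.

By (4), the tile contributes at most $e^{112-32j}$ to (5). At most four non-flat intervals $\hat I$ of length $8/m$ share a value of $j$, and each is the parent of at most two active intervals. Summing over $j$ proves (5).

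*Step 3: splitting the parameter.* Fix $\alpha$ and $y$, and put $a=e^{-y^2/2}\|\alpha\|_y^*$. The error we aim for is
$$ae^{g(y)}=\varepsilon_y\|\alpha\|^*_y\|v\|_y.$$
Let $T=(I,J)$ be any tile with $y\in I$. Write $\partial I$ for the two endpoints of $I$, and let $t=\min J-y$. Log-convexity gives, for all $v'\in\mathbb R^N$,
$$\|v'\|_y\le\max_{z\in\partial I}e^{-t(z-y)}\|v'\|_z.$$
Apply the Hahn–Banach theorem to the diagonal of $\mathbb R^N\times\mathbb R^N$, with the maximum norm on the right-hand side. We obtain $\alpha=\sum_{z\in\partial I}\alpha_{T,z}$ with $\|\alpha_{T,z}\|_z^*\le e^{-t(z-y)}\|\alpha\|_y^*$. This decomposition does not depend on $v$.

We have $z^2/2\ge y^2/2+y(z-y)$, and $|k-\min J|\,|z-y|\le4$ for $k\in J$. It follows that
$$e^{-z^2/2}\|\alpha_{T,z}\|_z^*\le e^4e^{-k(z-y)}a\qquad(k\in J).\tag{6}$$

*Step 4: the scheme.* For each integer $k\in[-R,2R]$, form an orthogonal direct sum with one component for each pair $(T,z)$ such that $T=(I,J)$ is a tile, $k\in J$ and $z\in\partial I$. That component is a copy of the Hilbert space of the lift at $z$. Writing $m$ for the size of $T$, define two vectors in this sum by
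$$\begin{aligned}(U_k)_{T,z}&=\mathbf 1\{T\text{ is active for }v\}\;m^{-3/4}\,e^{z^2/2-kz}\,\Phi_z(v),\\(W_k)_{T,z}&=\mathbf 1\{y\in I\}\;m^{-1/4}\,e^{kz-z^2/2}\,w_z(\alpha_{T,z}).\end{aligned}$$
The vector $U_k$ depends only on $v$, and $W_k$ only on $(\alpha,y)$. With independent Gaussian projections $A_k$, set $\psi(v)=(A_kU_k)_k$ and $\beta=(A_kW_k)_k$. The dimension is $(3R+1)M\le25M\sqrt L$.

*Step 5: bias.* Exactly one active tile $T=(I,J)$ has $y\in I$. It occurs for $m$ values of $k$, each time with weight $1/m$. Hence
$$\mathbb E[\beta\cdot\psi(v)]=\sum_{z\in\partial I}\langle w_z(\alpha_{T,z}),\Phi_z(v)\rangle.$$
By (6) and (4), with any $k\in J$, this differs from $\alpha\cdot v$ by at most
$$\sum_{z\in\partial I}\varepsilon_z\|\alpha_{T,z}\|^*_z\|v\|_z\le e^4ae^{g(y)}\sum_{z\in\partial I}e^{g_k(z)-g_k(y)}\le Cae^{g(y)}.$$

*Step 6: variance.* For given $k$ and $m$, at most one tile of size $m$ has $y\in I$ and $k\in J$. Since $m$ runs over powers of two, (6) gives
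$$\|W_k\|^2\le2e^8Ma^2e^{2ky}\sum_mm^{-1/2}\le CMa^2e^{2ky}.$$
Also $\|(U_k)_{T,z}\|\le m^{-3/4}e^{g_k(z)}$. By (2), independence and (5),
$$\begin{aligned}\operatorname{Var}(\beta\cdot\psi(v))&\le Ca^2e^{2g(y)}\sum_m m^{-3/2}\sum_{(I,J)\text{ active of size }m}\ \sum_{k\in J,\,z\in\partial I}e^{2(g_k(z)-g_k(y))}\\&\le Ca^2e^{2g(y)}\sum_mm^{-1/2}\le Ca^2e^{2g(y)}.\end{aligned}$$
Adding the squared bias completes the proof. □

The unequal powers $m^{-3/4}$ and $m^{-1/4}$ make both sums over $m$ converge. With equal powers, the argument would lose a factor $\log R$.

### 2.2 Unknown rescalings

For rescalings there is a simpler construction, which preserves linearity and can be iterated.

**Proposition 2** *Let $t\in[0,L]^N$ with $L>0$, and let $\psi$ be a scheme of dimension $D$. There is a scheme $\psi'$ of dimension $(2\lceil\sqrt L\rceil+1)D$, linear if $\psi$ is, with the following property. Whenever $\psi$ has accuracy $\varepsilon$ for a weighted norm $\|cv\|_q$, the scheme $\psi'$ has accuracy $6\varepsilon$ for all the norms $\|e^{-st}cv\|_q$, $s\in[0,1]$.*

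**Proof:** Let $\Delta=\lceil\sqrt L\rceil$ and $\xi_n=t_n/\Delta\in[0,\Delta]$. For integers $|l|\le\Delta$, define the bell-shaped weights $b^l_n=e^{-(\xi_n-l)^2/2}$. Set $\psi'(v)=(\psi_l(b^lv))_l$, where the $\psi_l$ are independent copies of $\psi$.

Fix $s$, and put $y=s\Delta$ and $c'=e^{-st}c$. Completing the square gives
$$b^l=\mu_l\,e^{-st}\rho^l,\qquad\mu_l=e^{yl+y^2/2},\qquad\rho^l_n=e^{-(\xi_n-y-l)^2/2}.\tag{7}$$
Let $\alpha^l$ be the restriction of $\alpha$ to the indices with $\lfloor\xi_n-y\rfloor=l$. On these indices $\rho_n^l\ge e^{-1/2}$.

We have $\alpha\cdot v=\sum_l(\alpha^l/b^l)\cdot(b^lv)$, and we estimate the $l$-th term with $\psi_l$. By the inequalities of Minkowski and Hölder, the root mean square error is at most
$$\varepsilon\sqrt e\sum_l\|\alpha^l/c'\|_p\|\rho^lc'v\|_q\le\varepsilon\sqrt e\,\Big(\max_n\sum_l\rho_n^l\Big)\|\alpha/c'\|_p\|c'v\|_q.$$
Finally, $\sum_l\rho_n^l\le1+\sqrt{2\pi}$ and $\sqrt e(1+\sqrt{2\pi})<6$. □

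## 3 Least-Squares Regression with an unknown norm

We now return to the family $\Theta$ of Section 1.

### 3.1 The optimal number of features

**Theorem 2** *Consider the following guarantee for a random linear space $\mathcal G$:*
$$\mathbb E\inf_{g\in\mathcal G}\|g-f_\alpha\|_P^2\le C_0\inf_{\theta\in\Theta}M^{-2/r}\,\Gamma_\theta(\alpha)^2\qquad\text{for all }\alpha\in\mathbb R^N.\tag{8}$$

*(i) For $1\le M\le N$, one scheme of dimension at most $C_dM\kappa$ satisfies (8) with $C_0=C_d$, for all $\varphi$ and $P$. It is linear when $q=2$ is fixed.*

*(ii) Let $C_0\ge1$, and suppose that $u$ is free or is fixed in $(0,1)$. There are $M_0,c_0>0$, depending only on $C_0$, $d$ and the value of $u$ if it is fixed, such that the following holds. For $M\ge M_0$ and $N\ge M^2$, there are $\varphi$ and $P$ for which every random subspace of $L_2(P)$ satisfying (8) has $\mathbb E\dim\mathcal G\ge c_0M\kappa$.*

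In (ii), the subspace may depend on $P$ and may consist of arbitrary functions of the input.

**Proof of (i):** Fixed rescalings can be absorbed into $\varphi$ and $\alpha$, so we assume, here and below, that every fixed $s_i$ is zero.

If $u$ is fixed, start from the $M$-dimensional scheme given by Proposition 1. If $u$ is free, start from the scheme of Theorem 1 for the norms $\|v\|_{1/u}$, with $\varepsilon_u=M^{-\min(u,1-u)}$. The assumptions hold with $L=2\log N$. Indeed, by Hölder's inequality $\log\|v\|_{1/u}$ is convex and $(\log N)$-Lipschitz, while $\log\varepsilon_u$ is convex and $(\log M)$-Lipschitz.

Then apply Proposition 2 once for each free $s_i$, with $t_n=\log n_i$ and $L=\log N$. □

For the lower bound, we place about $\kappa$ regression problems under one input law. Each has its own norm, in which the contributions of all the other problems are summable.

**Lemma 1** *Suppose that $\Delta=\lfloor\sqrt{(\log_2N)/(4d+4)}\rfloor\ge1$. Let $Z=\Delta^\nu$, and let $m\le\sqrt N$ be a power of two. There are $mZ$ vectors of $\mathbb R^N$ and $mZ$ pairs $(\alpha,\theta)\in\mathbb R^N\times\Theta$ with the following property. When $\varphi(X)$ is uniform on these vectors, the functions $f_\alpha$ are orthogonal, and each pair satisfies*
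$$\|f_\alpha\|_P^2=\frac1Z,\qquad\Gamma_\theta(\alpha)^2\le5\cdot12^d\,\frac{m^{2/r}}Z.$$
*If $u$ is free, all these pairs have $r\le4$.*

**Proof:** Consider labels $z=(j,l_1,\dots,l_d)$. An entry ranges over $\{1,\dots,\Delta\}$ if the corresponding parameter is free. Otherwise we take $j=0$ or $l_i=1$. There are $Z$ labels. The free coordinates of $\theta_z\in\Theta$ are
$$u=\frac14+\frac j{4\Delta},\qquad s_i=\frac{l_i}\Delta.$$

Let $N_0$ be the largest power of two not exceeding $N_1$, and let $n(l)=N_02^{-\Delta l}$. These are integers, because $N_1\ge2^{4\Delta^2}$. The index boxes $\prod_i[n(l_i),2n(l_i))$ are disjoint. Each has cardinality at least
$$N2^{-2d\Delta^2}\ge\sqrt N\,2^{2\Delta^2}\ge\sum_{j=0}^\Delta m2^{\Delta j}.$$
We can therefore give each label $z$ its own groups of indices $G_{z,1},\dots,G_{z,m}$ inside its box, each of size $2^{\Delta j}$, with all groups disjoint.

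Let $H$ be an $m\times m$ Hadamard matrix, and define amplitudes by
$$\log_2\lambda_z=-\frac{\Delta j}4-\frac{j^2}8-\frac12\sum_il_i^2.$$
If $u$ is free, or is fixed with $u\le1/2$, set
$$v^{z,b}=\lambda_z\sum_aH_{ab}\mathbf 1_{G_{z,a}},\qquad\alpha^{z,a}=\lambda_z^{-1}2^{-\Delta j}\mathbf 1_{G_{z,a}}.$$
If $u>1/2$ is fixed, the groups are singletons, and we set
$$v^{z,b}=\lambda_z\mathbf 1_{G_{z,b}},\qquad\alpha^{z,a}=\lambda_z^{-1}\sum_bH_{ab}\mathbf 1_{G_{z,b}}.$$
In both cases $\alpha^{z,a}\cdot v^{z',b}=\mathbf 1\{z=z'\}H_{ab}$. This gives orthogonality and the squared norm $1/Z$.

Now use the exponents and the weights $c$ of $\theta_z$. In both cases $\|\alpha^{z,a}\|_p\|v^{z,b}\|_q=m^{1/r}$. On the box of $z'$, the weight $c_n$ lies between $2^{-d}$ and $1$ times $\prod_in(l_i')^{-s_i}$. Hence
$$\begin{aligned}\|\alpha^{z,a}/c\|_p\|cv^{z',b}\|_q&\le2^dm^{1/r}\,\frac{\lambda_{z'}}{\lambda_z}\,2^{\Delta u(j'-j)+\Delta\sum_is_i(l_i'-l_i)}\\&=2^dm^{1/r}\,2^{-(j'-j)^2/8-\sum_i(l_i'-l_i)^2/2}.\end{aligned}$$
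Square this inequality and average over $(z',b)$. The result follows from $\sum_{k\in\mathbb Z}2^{-k^2/4}<5$ and $\sum_{k\in\mathbb Z}2^{-k^2}<3$. □

**Proof of (ii):** Let $r_0=4$ if $u$ is free, and $r_0=r$ otherwise. Take for $m$ the largest power of two not exceeding $M(10\cdot12^dC_0)^{-r_0/2}$. For $M_0$ large enough we have $m\ge1$ and $\Delta\ge1$. Thus Lemma 1 applies, and $Z\ge c_d\kappa$.

By (8), each of the $mZ$ orthogonal targets has expected squared distance at most $1/(2Z)$ from $\mathcal G$. Let $\Pi$ be the orthogonal projection onto $\mathcal G$. Bessel's inequality gives
$$\mathbb E\dim\mathcal G\ge\sum_{z,a}Z\,\mathbb E\|\Pi f_{\alpha^{z,a}}\|_P^2\ge\frac{mZ}2\ge c_0M\kappa.\qquad\square$$

### 3.2 Excess risk

Let $\widehat g$ be the least-squares estimate in a space $\mathcal G$ of dimension at most $D$. Suppose that $|f^*|\le B$, and let $\widehat g_B$ be the truncation of $\widehat g$ at $\pm B$. Theorem 11.3 of [7] states that
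$$\mathbb E\|\widehat g_B-f^*\|_P^2\le C\max(\sigma^2,B^2)\frac{D(1+\log K)}K+8\inf_{g\in\mathcal G}\|g-f^*\|_P^2.$$
Applying it conditionally on the scheme of Theorem 2(i), we obtain
$$\mathbb E\|\widehat g_B-f^*\|_P^2\le C_d\Big[\max(\sigma^2,B^2)\frac{M\kappa(1+\log K)}K+\inf_{\alpha,\ \theta\in\Theta}\big\{M^{-2/r}\Gamma_\theta(\alpha)^2+\|f_\alpha-f^*\|_P^2\big\}\Big].$$

For a fixed design with empirical measure $P_K$, we can identify the exact order. Call an estimator *linear* if its fitted values are $SY$, where the matrix $S$ depends only on the features, the design and independent randomness.

**Corollary 1** *Fix $q=2$, and assume that $N\ge2^{4d+4}$ and $\kappa\le K\le N$. Let the noise variance be $1$. Let $\mathcal C=\{f_\alpha:\min_{\theta\in\Theta}\Gamma_\theta(\alpha)\le1\}$, where the factor is computed under $P_K$.*

*(i) For all features and designs, least squares on the scheme of Theorem 2(i) with $M=\lceil\sqrt{K/\kappa}\rceil$ satisfies*
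$$\sup_{f^*\in\mathcal C}\mathbb E\|\widehat g-f^*\|_{P_K}^2\le C_d\sqrt{\kappa/K}.$$

*(ii) For some features and design, every linear estimator has worst-case risk at least $c_d\sqrt{\kappa/K}$ over $\mathcal C$.*

With one unknown rescaling exponent, the rate $K^{-1/2}$ therefore becomes $(\log N)^{1/4}K^{-1/2}$ for linear estimators.

**Proof:** The risk of least squares is at most $D/K$ plus the expected approximation error. By Theorem 2(i), this is at most $C_d(M\kappa/K+1/M)$, which proves (i).

For (ii), apply Lemma 1 with $m$ the largest power of two not exceeding $\sqrt{K/Z}$. Since $Z\le\kappa\le K\le N$, we have $1\le m\le\sqrt N$ and $mZ\le K$. Repeat each of the $mZ$ vectors $\lfloor K/(mZ)\rfloor$ times, and give zero features to the remaining design points. This multiplies $\|f_\alpha\|^2$ and $\Gamma_\theta(\alpha)^2$ by the same number. After rescaling the targets, $\mathcal C$ thus contains $mZ$ orthogonal functions of squared norm $\delta=1/(5\cdot12^dm)$.

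Let $e_i\in\mathbb R^K$ be the unit vectors in their directions, and put $t_i=e_i\cdot Se_i$. Given $S$, the risk at the $i$-th target is $\delta\|e_i-Se_i\|_2^2+\|S\|_F^2/K$. Its average over $i$ is at least
$$\frac1{mZ}\sum_i\Big[\delta(1-t_i)^2+\frac{mZ}Kt_i^2\Big]\ge\frac12\min\Big(\delta,\frac{mZ}K\Big)\ge c_d\sqrt{\kappa/K}.$$
Taking the expectation over $S$ proves (ii). □

**Complexity:** For $q=2$, the scheme is a matrix with $O(M\kappa)$ rows. Building the compressed design costs $O(NKM\kappa)$ operations, against $O(NKM\kappa^2)$ for the grid.

## 4 Discussion

### 4.1 Other scales of norms

Theorem 1 applies to the interpolation path from the Euclidean norm to any complex norm. We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and use the pairing $\operatorname{Re}\sum_n\alpha_nv_n$. The following result is proved in Appendix B.

**Proposition 3** *Let $E=(\mathbb C^N,\|\cdot\|)$ satisfy $e^{-L}\|v\|_2\le\|v\|\le e^L\|v\|_2$, with $L\ge1$. One scheme of dimension at most $CM\sqrt{L+\log M}$ has accuracy $CM^{-(1-\theta)/2}$ for the norm of the complex interpolation space $[\ell_2,E]_\theta$, for all $\theta\in[0,1]$.*

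As an example, consider trace regression on $N\times N$ matrices, with $M\le N$. Take for $E$ the operator norm, and then the trace norm. The two paths together contain all Schatten $q$-norms, and on each of them $(1-\theta)/2=1/r$. Hence $O(M\sqrt{\log N})$ features give the analogue of (8) for all Schatten norms at once. For large $M$ and $N\ge M^2$ this order is optimal, by Theorem 2(ii) applied to diagonal matrices.

### 4.2 Comparison with other methods

The table gives the order of the number of features, for fixed $d$ and under the assumptions of Theorem 2(ii).

| Unknown parameters | Grid | Optimal, with or without knowledge of $P$ |
|---|---|---|
| One rescaling exponent | $M\log N$ | $M\sqrt{\log N}$ |
| The exponent $q$ | $M\log N$ | $M\sqrt{\log N}$ |
| $q$ and $d$ rescaling exponents | $M(\log N)^{d+1}$ | $M(\log N)^{(d+1)/2}$ |

Corollary 1(ii) covers ridge regression, principal component regression and averages of untruncated CLSR estimates, provided that their tuning does not use the responses. It does not cover the selection of $s$ by validation.

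Such a selection can in fact be made after compressing. Take $d=1$ and $q=2$, so that we store the vectors $A_l(b^lv)$ for independent Gaussian matrices $A_l$. By (7), the combination $\sum_l\mu_l^{-1}A_l(b^lv)$ is an $M$-dimensional Gaussian projection of $\tilde cv$, where
$$\tilde c_n=n^{-s}\Big(\sum_l(\rho_n^l)^2\Big)^{1/2}\in[e^{-1/2}n^{-s},\,2n^{-s}].$$
Thus a CLSR design for any $s$, with weights correct up to constants, can be rebuilt without the original features. Theorem 2(ii) still applies to the stored features, since all these designs lie in their span.

Our lower bounds are worst-case over $\varphi$ and $P$, which is the generality in which (1) is stated. A particular dictionary, such as a Fourier or wavelet basis, may allow a smaller price.

## 5 Conclusion

The factor in the bound of Maillard and Munos can be replaced by its best value over a family of rescaled $\ell_q$ norms, each taken at its own rate. In the regime of Theorem 2, every unknown parameter multiplies the necessary and sufficient number of features by $\Theta(\sqrt{\log N})$, and knowing the input law does not help in the worst case. For one parameter, the upper bound needs only log-convexity, a Lipschitz bound and a lift of each norm. We do not know whether Theorem 1 extends, with dimension $O(ML^{\nu/2})$, to arbitrary log-convex families with $\nu\ge2$ parameters.

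## A Proof of Proposition 1

**Proof:** The case $q=2$ was given in Section 2. For $q\in\{1,\infty\}$ we have $M^{-1/r}=1$, and the zero maps suffice.

Otherwise, by positive homogeneity, assume that $\|\alpha\|_p=\|v\|_q=1$. Put $\varepsilon=M^{-1/r}$, $\gamma=\varepsilon\sqrt M$, $a_n=|\alpha_n|^p$ and $b_n=|v_n|^q$. In $\mathcal H=L_2(0,\infty)^N$, define
$$\Phi(v)_n=\varepsilon v_n\mathbf 1_{[0,\tau_n]},\quad\tau_n=\frac{b_n}{v_n^2},\qquad w(\alpha)_n=\frac{\alpha_n}{\varepsilon\tau_n'}\mathbf 1_{[0,\tau_n']},\quad\tau_n'=\frac{\alpha_n^2}{\gamma^2a_n}.$$
Zero coordinates are mapped to zero. Then $\|\Phi(v)\|=\varepsilon$, $\|w(\alpha)\|=\sqrt M$, and
$$\langle w(\alpha),\Phi(v)\rangle=\sum_{n:\,\alpha_nv_n\neq0}\alpha_nv_n\min(1,\tau_n/\tau_n').$$
The error is at most the sum of $z_n=|\alpha_nv_n|$ over the indices with $\tau_n<\tau'_n$, that is, with $a_nb_n<z_n^2/\gamma^2$.

Let $\pi_n=a_n$ if $p<2$, and $\pi_n=b_n$ if $p>2$. For the indices above,
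$$z_n=(a_nb_n)^{1/r}\pi_n^{1-2/r}\le(z_n/\gamma)^{2/r}\pi_n^{1-2/r}.$$
Since $\gamma^{-2/r}=\varepsilon^{1-2/r}$, this gives $z_n\le\varepsilon\pi_n$. The claim follows from $\sum_n\pi_n=1$. □

## B Proof of Proposition 3

**Proof:** We use the following facts on finite-dimensional complex interpolation [2, Chapter 4]:

- An operator with norms $B_0,B_1$ at the endpoints has norm at most $B_0^{1-\theta}B_1^\theta$ at $\theta$.
- Reiteration holds isometrically: interpolating at $\eta$ between the spaces at $\theta_0$ and $\theta_1$ gives the space at $(1-\eta)\theta_0+\eta\theta_1$.
- Duality holds isometrically: $[E_0,E_1]_\theta^*=[E_0^*,E_1^*]_\theta$.

The first two facts show that $h(\theta)=\log\|v\|_\theta$ is convex. Interpolating the identity map into $\ell_2$, and into $E$, gives $h(\theta)\ge h(0)-L\theta$ and $h(\theta)\ge h(1)-L(1-\theta)$. Hence $h$ is $L$-Lipschitz. By Theorem 1, it remains to construct lifts with $\varepsilon_\theta=4M^{-(1-\theta)/2}$. This is immediate at the endpoints. For $0<\theta<1$ we use the usual boundary representation, in the spirit of [12].

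Choose $F_v$ bounded and continuous on the strip $0\le\operatorname{Re}\zeta\le1$ and analytic inside, with $F_v(\theta)=v$ and
$$\|F_v(it)\|_2\le2\|v\|_\theta,\qquad\|F_v(1+it)\|_E\le2\|v\|_\theta\qquad(t\in\mathbb R).$$
This choice can be made Borel in $v$. Indeed, make it with the constant $3/2$ on a dense sequence $(v_j)$. For $v\ne0$, take $F_{v_j}+v-v_j$ for the first $j$ such that $\frac32\|v_j\|_\theta+e^L\|v-v_j\|_2\le2\|v\|_\theta$. Choose $G_\alpha$ likewise for the dual couple.

Let $\omega$ be the harmonic measure of $\theta$ in the strip. It is the probability measure on the boundary that reproduces the value at $\theta$ of bounded continuous harmonic functions [6]. Therefore
$$\operatorname{Re}(\alpha\cdot v)=\operatorname{Re}\int M^{(\theta-\zeta)/2}\,G_\alpha(\zeta)\cdot F_v(\zeta)\,d\omega(\zeta).$$
The line $\operatorname{Re}\zeta=1$ contributes at most $\varepsilon_\theta\|\alpha\|_\theta^*\|v\|_\theta$ in absolute value. The line $\operatorname{Re}\zeta=0$ contributes $\langle w(\alpha),\Phi(v)\rangle$ in the real Hilbert space $L_2(\omega|_{i\mathbb R};\mathbb C^N)$, where
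$$\Phi(v)=\frac{\varepsilon_\theta}2F_v,\qquad w(\alpha)=\frac2{\varepsilon_\theta}\,\overline{M^{(\theta-\zeta)/2}G_\alpha}.$$
These maps satisfy $\|\Phi(v)\|\le\varepsilon_\theta\|v\|_\theta$ and $\|w(\alpha)\|\le\sqrt M\|\alpha\|_\theta^*$, as required. □
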